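\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Af}{\mathfrak{A}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\anc}{\mathsf{Anc}}
\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\aug}{\mathsf{Aug}}
\newcommand{\miid}{\,\|\,}
\newcommand{\sm}{\setminus}
\newcommand{\bi}{\leftrightarrow}
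\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\E}{\mathrm{E}}

\title{Causal Identification from Ancestral Graphs with Few Selection Variables:\\ A Sharp Threshold and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Mooij gave a complete algorithm, sIDP, for identifying causal effects from a partial ancestral graph (PAG) under selection bias. Their completeness theorem allows any number of selection variables, whereas selection is often modeled by just one. We determine how much can be gained from a bound $k$ on this number. We treat unconditional effects, positive discrete models, and PAGs without input nodes that represent a Markov equivalence class. Let $\kappa$ be the least number of selection variables that can generate the PAG. If $k>\kappa$ or $\kappa=0$, then sIDP cannot be improved. For every $k\ge1$ there is a PAG with $\kappa=k$ on which it can. We give a criterion that is complete for all $k\geq\kappa$, and show that deciding identifiability is coNP-complete for every fixed $k\ge1$, even for undirected graphs of bounded degree with a generating DAG supplied. The individual rules of the causal calculus behave differently: on $n$ observed variables, their atomic completeness requires $\Theta(n)$ spare selection variables in the worst case.
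\end{abstract}

\tableofcontents

\section{Introduction}

Conditional independence determines a causal graph with latent and selection variables only up to Markov equivalence, and the equivalence class is summarized by a partial ancestral graph (PAG) \cite{RS02,Zhang08}. In the absence of selection, Jaber and coauthors characterized the causal effects that a PAG identifies \cite{Jaber19,Jaber22}. Chen and Mooij \cite{CM26} recently allowed for selection. They gave a causal calculus whose rules are \emph{atomically complete}, meaning that a rule applies in the PAG exactly when it applies in every represented graph. They also gave a sound and complete identification algorithm, sIDP, for effects in the selected population.

A completeness theorem depends on which models may serve as counterexamples. Those of \cite{CM26} place a separate selection node on each undirected edge, so they may use quadratically many. Work on selection bias in a known graph usually has a single selection node \cite{BTP14,Abouei24a,Abouei24b}. The two conventions are not interchangeable, because merging selection nodes makes all their parents adjacent and can change the PAG. This suggests the following question.

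\begin{question}\label{q}
Suppose that the causal graph has at most $k$ selection nodes. For which $k$ can sIDP and the causal calculus be improved, how far, and at what computational cost?
\end{question}

The closest earlier work falls into two groups. Abouei and coauthors \cite{Abouei24a,Abouei24b} identify effects in the selected population when the graph is known and has one selection node. Verma and Pearl \cite{VP93} proved that recognizing the moral graphs of DAGs is NP-complete, and Li, Korb and Allison \cite{LKA19} extended this to maximum degree five. A related hardness result for the number of latent nodes is in \cite{TIL15}. The second group asks whether a generating graph exists. In our problem one is supplied, and the issue is what all generating graphs imply about an intervention.

Constraints and equivalences induced by selection are studied in \cite{AE18,Carey25}. Hardness is known for identification with context-specific independences \cite{THK19} and for structure identification with background knowledge \cite{BK26}. Incompleteness of the do-calculus in a more general identification problem is studied in \cite{KNK26}. We keep the data and the target of \cite{CM26}, and restrict only the number of selection nodes.

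\subsection{Idea behind our approach}

Among the ancestors of the selection nodes, the observed independences are those of an undirected graph. Every edge of this graph must be produced by some mechanism, and a mechanism produces only one clique. A chordless cycle cannot be produced by the mechanisms of its own nodes. It needs a selection node or a common child outside the cycle.

When selection nodes are scarce, the mechanism of a particular observed node $b$ may therefore be needed at a particular place. It then cannot also explain the dependence between $b$ and a neighbor $a$ elsewhere, either through $a\to b$ or through confounding. The effect of $b$ on $a$ can become identifiable, although the PAG has no arrowhead. One spare selection node removes this phenomenon, since it can take over the mechanism of $b$. However, a rule of the calculus may fail only along a long path, and each edge of that path can require its own spare node.

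\subsection{Overview of the main results}

Let $\Pf$ be a PAG on $n$ nodes, without inputs, that represents a Markov equivalence class. Let $\kappa(\Pf)$ be the least number of selection nodes in a graph of this class. An unconditional effect is \emph{$k$-identifiable} if it is identifiable among positive discrete models on the graphs of the class with at most $k$ selection nodes. Latent confounding is unrestricted. We prove the following.

\begin{enumerate}[label=\Roman*.]
\item For $k\ge\kappa(\Pf)$, $k$-identifiability is characterized by one call to sIDP and at most $n+2$ separation statements that do not depend on $k$. Each statement must hold in all the relevant graphs with at most $k$ selection nodes. The criterion returns an identifying formula (Theorem~\ref{thm:criterion}).

\item If $k>\kappa(\Pf)$ or $\kappa(\Pf)=0$, then sIDP is complete for $k$-identifiability. For every $k\ge1$ it is incomplete on some PAG with $\kappa(\Pf)=k$ (Theorem~\ref{thm:threshold}).

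\item For every fixed $k\ge1$, deciding $k$-identifiability is coNP-complete, even when a graph of the class with at most $k$ selection nodes is given (Theorem~\ref{thm:hard}).

\item Allowing $\kappa(\Pf)+3n$ selection nodes always restores atomic completeness of the calculus. Some PAGs need $\kappa(\Pf)+(n-9)/7$ (Theorem~\ref{thm:atomic}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:frame} sets up the problem and gives a nine-node example. Section~\ref{sec:id} contains the criterion and the threshold, and Section~\ref{sec:lower} contains the two lower bounds. Appendix~\ref{app:prelim} states the results that we import. Appendix~\ref{app:aux} develops auxiliary tools, and Appendices~\ref{app:frame}--\ref{app:lower} give the proofs.

\section{PAGs with a bounded number of selection nodes}\label{sec:frame}

We first define the model classes. We then isolate the part of a PAG that is affected by a bound on selection.

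\subsection{Basic framework}

An \textbf{sADMG} $\Af$ on $V$ is an acyclic directed mixed graph whose nodes are the observed nodes $V$ and a set $\Sc=\Sc_\Af$ of selection nodes. We write $n=|V|$, and $\Af_L$ for the subgraph induced by $L$. Selection nodes have no children (see Remark~\ref{rem:conv}).

A walk is \textbf{open given $C\subseteq V$} if every collider on it lies in $C\cup\Sc$ and every other occurrence of a node lies outside $C\cup\Sc$. For disjoint $A,B,C\subseteq V$ we write $A\perp B\mid C$ if no such walk joins $A$ and $B$. Thus conditioning on $\Sc$ is always implicit. Two sADMGs on $V$ are \textbf{Markov equivalent} if they have the same separations.

\begin{definition}[Bounded classes]
For a PAG $\Pf$, let $[\Pf]$ be the Markov equivalence class of sADMGs that it represents. For $0\le k\le\infty$, let $[\Pf]_k$ consist of the members with at most $k$ selection nodes. Let $\kappa(\Pf)$ be the least $k$ with $[\Pf]_k\neq\emptyset$.
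\end{definition}

We use the same notation for an undirected graph $\Hf$. Its class consists of the sADMGs whose separations are the vertex separations of $\Hf$.

A \textbf{model on $\Af$} is a structural causal model with finite state spaces and independent exogenous variables. Each node is a function of its parents and of exogenous variables. Two nodes may use a common exogenous variable only if a bidirected edge joins them. Selection variables are binary, and we require $\mathrm P(X_V=x_V,X_\Sc=\mathbf 1)>0$ for all $x_V$. We abbreviate
\[
p(x_A\mid x_C\miid x_B)=\mathrm P\bigl(X_A=x_A\mid X_C=x_C,\,X_\Sc=\mathbf 1\miid \mathsf{do}(X_B=x_B)\bigr).
\]
As in \cite{CM26,Abouei24a}, the intervention precedes the conditioning. Positivity makes all these kernels well defined. We call $p(x_V)$ the \textbf{selected law}.

\begin{definition}[$k$-identifiability]
Let $k\ge\kappa(\Pf)$ and let $A,B\subseteq V$ be disjoint. The pair $(A,B)$ is \textbf{$k$-identifiable in $\Pf$} if any two models on members of $[\Pf]_k$ with the same selected law have the same kernel $p(x_A\miid x_B)$.
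\end{definition}

The two models may lie on different members. The case $k=\infty$ is the problem solved by sIDP (Theorem~\ref{thm:CM}).

\begin{definition}[Statements]
Let $A,B,C,T\subseteq V$ be disjoint and let $D\subseteq V\sm T$. Delete $T$ from $\Af$ and add a regime indicator $I_d\to d$ for each $d\in D$. The \textbf{statement}
\[
A\perp B\cup I_D\mid C\miid T
\]
holds in $\Af$ if no walk from $B\cup I_D$ to $A$ in the resulting graph is open given $C$. It is \textbf{$k$-valid in $\Pf$} if it holds in every member of $[\Pf]_k$.
\end{definition}

Empty arguments are omitted. These are the $id$-separations of \cite{CM26} in which the hard-intervention targets are conditioned on. They include the premises of the three rules of the causal calculus.

\begin{remark}[Conventions]\label{rem:conv}
Allowing selection nodes to have children would change nothing. One can delete their outgoing edges and substitute the value $1$, which preserves all statements and all kernels above.

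Nor does it matter whether a model must use every edge of its graph. Give each node an extra bit, equal to the parity of a private fair bit, the extra bits of its parents, and one fair bit for each incident bidirected edge. Let selection also require the extra bits of $\Sc$ to equal $1$. Every edge is now used, and the extra observed bits are independent noise.
\end{remark}

\subsection{The selectable part of a PAG}

A \textbf{district} of $\Af$ is a connected component of its bidirected edges; it may contain selection nodes. The \textbf{scope} of a district $\Delta$ is
\[
K_\Delta=(\Delta\cup\pa(\Delta))\cap V.
\]
The \textbf{augmented graph} $\aug(\Af)$ joins two observed nodes when they lie in a common scope. A node set is \textbf{ancestral} if it contains the parents of its elements.

\begin{definition}[Selectable nodes]
An observed node is \textbf{selectable} if it is an ancestor of a selection node in some member of $[\Pf]$. We write $U$ for the set of selectable nodes and put $W=V\sm U$.
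\end{definition}

For $Z\subseteq V$, let $\Af^{+Z}$ be obtained from $\Af$ by giving each node of $Z$ a new selection node as a child.

\begin{proposition}[The selectable part is undirected]\label{prop:U}
For every $\Af\in[\Pf]$, we have $\Af^{+U}\in[\Pf]$, and $U\cup\Sc$ is ancestral in $\Af$. The undirected graph $\Hf_\Pf=\aug(\Af_{U\cup\Sc})$ does not depend on $\Af$, and $\Af_{U\cup\Sc}\in[\Hf_\Pf]$. Moreover $\kappa(\Pf)=\kappa(\Hf_\Pf)$, and this number is zero iff $\Hf_\Pf$ is chordal.
\end{proposition}

\subsection{An undirected graph that determines a causal effect}

A \textbf{square} in an undirected graph is a chordless four-cycle with no edge in a triangle. A \textbf{house} is a chordless four-cycle that shares an edge with exactly one triangle $\{w,w',r\}$, where $ww'$ is the shared edge. We call $r$ its \textbf{roof}. The house is the familiar example of a moral graph that is not chordal (see, e.g., \cite{LKA19}).

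\begin{lemma}[Squares and roofs]\label{lem:pin}
Let $\Gamma\in[\Hf]$.
\begin{enumerate}
\item Every square has an edge that is the scope of a district containing a selection node.
\item For every house, some district $\Delta$ satisfies $\{w,w'\}\subseteq K_\Delta\subseteq\{w,w',r\}$ and contains $r$ or a selection node.
\item Suppose that $\Hf$ has $k$ disjoint squares and $\Gamma\in[\Hf]_k$. Then the scope of every district containing a selection node is an edge of one of these squares. The scope of the district of each roof is its triangle.
\item Suppose that $b$ is the only neighbor of $a$. Suppose also that $a$ lies in the scope of no district that contains $b$ or a selection node. Then $b\to a$ is the only edge of $\Gamma$ at $a$, and $p(x_a\miid x_b)=p(x_a\mid x_b)$ in every model on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,transform shape,>=Latex,
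 nd/.style={draw,circle,minimum size=19pt,inner sep=0pt}]
\begin{scope}
\node[nd] (w1) at (-1.2,0.8) {$w_1$}; \node[nd] (w2) at (-2.6,0.8) {$w_2$};
\node[nd] (w3) at (-2.6,-0.8) {$w_3$}; \node[nd] (w4) at (-1.2,-0.8) {$w_4$};
\node[nd] (b) at (0,0) {$b$}; \node[nd] (a) at (0,1.6) {$a$};
\node[nd] (d1) at (1.3,0.8) {$d_1$}; \node[nd] (d2) at (2.6,0) {$d_2$};
\node[nd] (d3) at (1.3,-0.8) {$d_3$};
\draw (w1)--(w2) (w2)--(w3) (w3)--(w4) (w4)--(w1) (w1)--(b) (w4)--(b)
 (b)--(a) (b)--(d1) (d1)--(d2) (d2)--(d3) (d3)--(b);
\node at (0,-2.2) {$\Hf$};
\end{scope}
\begin{scope}[xshift=8cm]
\node[nd] (w1) at (-1.2,0.8) {$w_1$}; \node[nd] (w2) at (-2.6,0.8) {$w_2$};
\node[nd] (w3) at (-2.6,-0.8) {$w_3$}; \node[nd] (w4) at (-1.2,-0.8) {$w_4$};
\node[nd] (b) at (0,0) {$b$}; \node[nd] (a) at (0,1.6) {$a$};
\node[nd] (d1) at (1.3,0.8) {$d_1$}; \node[nd] (d2) at (2.6,0) {$d_2$};
\node[nd] (d3) at (1.5,-0.8) {$d_3$}; \node[nd,fill=lightgray] (s) at (0.2,-1.4) {$s$};
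\foreach \u/\v in {w1/w2,w2/w3,w3/w4,w1/b,w4/b,b/a,b/d1,d1/d2,d2/d3,d3/s,b/s}
 \draw[->] (\u)--(\v);
\node at (0,-2.2) {$\Gamma$};
\end{scope}
\end{tikzpicture}
\caption{The graph $\Hf$ of Example~\ref{ex:main} and a member $\Gamma$ with one selection node $s$.}
\label{fig:main}
\end{figure}

\begin{example}[Identification without arrowheads]\label{ex:main}
Consider Figure~\ref{fig:main}. Lemmas~\ref{lem:und}(2) and~\ref{lem:simp} give $\Gamma\in[\Hf]_1$. In any member of $[\Hf]_1$, the square $b\,d_1d_2d_3$ uses up the selection node. The district of $b$ must therefore have scope $\{w_1,w_4,b\}$, and Lemma~\ref{lem:pin}(4) gives
\[
p(x_a\miid x_b)=p(x_a\mid x_b).
\]
Since $a$ is an unconfounded sink with the single parent $b$, this is also the effect in the unselected population.

With a second selection node $s'$, we may replace $w_1\to b\leftarrow w_4$ by edges from $w_1$, $w_4$ and $b$ into $s'$. We may then add $b\bi a$ without leaving the class, and the effect is no longer identifiable.
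\end{example}

\section{Causal identification}\label{sec:id}

We characterize $k$-identifiability, first for undirected graphs and then for PAGs. The characterization shows for which $k$ the answer can differ from that of sIDP.

\subsection{A complete criterion}

A node $v$ of an undirected graph is \textbf{simplicial} if its set of neighbors $N(v)$ is a clique. Deleting such a node does not change $\kappa$ (Lemma~\ref{lem:simp}).

\begin{proposition}[Rules for undirected graphs]\label{prop:rules}
Let $\Hf$ be an undirected graph on $U$, let $\kappa(\Hf)\le k\le\infty$, and let $A,B\subseteq U$ be disjoint. In each case below, the stated condition is necessary and sufficient for $(A,B)$ to be $k$-identifiable in $\Hf$.
\begin{enumerate}[label=\textbf{U\arabic*:},start=0,leftmargin=*]
\item If $\Hf$ has no simplicial node: $A\perp I_B\mid B$ is $k$-valid in $\Hf$. Then $p(x_A\miid x_B)=p(x_A\mid x_B)$.
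\item If $v\notin A\cup B$ is simplicial: $(A,B)$ is $k$-identifiable in $\Hf-v$.
\item If $v\in B$ is simplicial: $A\perp I_v\miid B\sm\{v\}$ is $k$-valid in $\Hf$, and $(A,B\sm\{v\})$ is $k$-identifiable in $\Hf-v$. Then $p(x_A\miid x_B)=p(x_A\miid x_{B\sm\{v\}})$.
\item If $v\in A$ is simplicial: $v\perp I_B\mid U\sm\{v\}$ is $k$-valid in $\Hf$, and $(\tilde A,B)$ is $k$-identifiable in $\Hf-v$, where $\tilde A=(A\cup N(v))\sm(B\cup\{v\})$. Then
\[
p(x_A\miid x_B)=\sum_{x_{\tilde A\sm A}}p(x_v\mid x_{N(v)})\,p(x_{\tilde A}\miid x_B).
\]
\end{enumerate}
Moreover, $(A,B)$ is $k$-identifiable in $\Hf$ iff $(\{a\},B)$ is for every $a\in A$.
\end{proposition}

Now let $\Pf$ be a PAG, and write $A_W=A\cap W$, $B_W=B\cap W$ and $B_U=B\cap U$. Let $F$ be the set of nodes $u\in U$ such that some member of $[\Pf]$ has a directed path from $u$ to $A_W$ whose other nodes lie in $W\sm B$. Put
\[
A^*=((A\cap U)\cup F)\sm B.
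\]
None of these sets depends on $k$.

\begin{theorem}[Main result I: Complete criterion]\label{thm:criterion}
Let $\kappa(\Pf)\le k\le\infty$. The pair $(A,B)$ is $k$-identifiable in $\Pf$ iff the following conditions hold:
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $(A\cup U,B_W)$ is $\infty$-identifiable in $\Pf$;
\item $A_W\perp I_{B_U}\mid U\miid B_W$ is $k$-valid in $\Pf$;
\item $(A^*,B_U)$ is $k$-identifiable in $\Hf_\Pf$.
\end{enumerate}
In that case
\begin{equation}\label{eq:formula}
p(x_A\miid x_B)=\sum_{x_{A^*\sm A}}p(x_{A_W}\mid x_F\miid x_{B_W})\;p(x_{A^*}\miid x_{B_U}).
\end{equation}
\end{theorem}

Condition (C1) is decided by sIDP, which also supplies the first factor in \eqref{eq:formula}. Proposition~\ref{prop:rules} decides (C3) and supplies the second. So a bound on selection calls for no new kind of identity. It only enlarges the set of valid premises for the usual rules.

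\subsection{The threshold for completeness of sIDP}

\begin{theorem}[Main result II: One spare selection node]\label{thm:threshold}\
\begin{enumerate}
\item Suppose that $k>\kappa(\Pf)$ or $\kappa(\Pf)=0$. Then $(A,B)$, with $A\ne\emptyset$, is $k$-identifiable in $\Pf$ iff it is $\infty$-identifiable, that is, iff sIDP succeeds.
\item For every finite $k\ge1$ there is an undirected graph on $4k+5$ nodes with $\kappa=k$, and a pair $(\{a\},\{b\})$ that is $k$-identifiable but not $(k+1)$-identifiable in it.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $k=1$. If $\Hf_\Pf$ is chordal, then the PAG can be explained without selection, and sIDP is complete. Improvement is possible only when the PAG itself proves that selection took place. The case $k=\kappa=0$ is the setting of \cite{Jaber19}.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We next quantify the cost of the improvement. We then count the selection nodes needed for atomic completeness.

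\subsection{Computational complexity}

\begin{theorem}[Main result III: coNP-completeness]\label{thm:hard}
Fix a finite $k\ge1$. Given an sADMG with at most $k$ selection nodes and disjoint sets $A,B$, it is coNP-complete to decide whether $(A,B)$ is $k$-identifiable in its Markov equivalence class.

This remains true when the given graph is a DAG, its class is that of an undirected graph of bounded degree, $A=\{a\}$ and $B=\{b\}$, and the effect is either non-identifiable or identified by $p(x_a\mid x_b)$.
\end{theorem}

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{coNP}$, no calculus that is sound and complete for $1$-identifiability has derivations of polynomial size that can be checked in polynomial time.
\end{corollary}

\subsection{Atomic completeness}

By \cite[Main result II]{CM26}, the statements that can be read off a manipulated PAG are the $\infty$-valid ones. The calculus is therefore atomically complete for $[\Pf]_k$ when its $k$-valid premises are $\infty$-valid. In contrast to Theorem~\ref{thm:threshold}, no constant number of spare nodes guarantees this.

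\begin{theorem}[Main result IV: Atomic completeness needs $\Theta(n)$ spare nodes]\label{thm:atomic}\
\begin{enumerate}
\item Every statement that is $(\kappa(\Pf)+3n)$-valid in $\Pf$ is $\infty$-valid.
\item For every $m\ge1$ there is an undirected graph on $n=7m+9$ nodes with $\kappa=1$, and a premise of the first rule of the calculus that is $m$-valid but not $(m+1)$-valid in it.
\end{enumerate}
\end{theorem}

\section{Discussion}

For unconditional effects, Question~\ref{q} has a sharp answer. A bound on the number of selection nodes can help only when it is positive and the PAG exhausts it. Theorem~\ref{thm:criterion} describes all the additional effects, and recognizing them is coNP-hard. These effects are sensitive to the assumption, since every one of them is lost when one more selection node is allowed. Conversely, the completeness theorem of Chen and Mooij does not rely on the large number of selection nodes in its witnesses.

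The bound refers to the graph whose separations the PAG records, so in applications it is used together with faithfulness. A study that applies two independent filters should be counted as having two selection nodes, even if it reports only their conjunction.

Several cases remain open. We have not treated conditional effects or input nodes. Some of our witnesses use vector-valued variables, so the necessity proofs do not cover prescribed state spaces. The optimal constant in Theorem~\ref{thm:atomic} lies between $1/7$ and $3$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{theorem}[Augmentation criterion \cite{Richardson03}]\label{thm:aug}
Let $A,B,C\subseteq V$ be disjoint and put $L=\anc_\Af(A\cup B\cup C\cup\Sc)$. Then $A\perp B\mid C$ holds in $\Af$ iff $C$ separates $A$ from $B$ in $\aug(\Af_L)$.
\end{theorem}

\begin{theorem}[Causal calculus \cite{Pearl95,CM26}]
The following implications hold for every model on a graph in which the premise holds.
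\begin{enumerate}[label=Rule \arabic*:,leftmargin=*]
\item $A\perp B\mid C\miid T$ implies $p(x_A\mid x_B,x_C\miid x_T)=p(x_A\mid x_C\miid x_T)$.
\item $A\perp I_B\mid B\cup C\miid T$ implies $p(x_A\mid x_C\miid x_B,x_T)=p(x_A\mid x_B,x_C\miid x_T)$.
\item $A\perp I_B\mid C\miid T$ implies $p(x_A\mid x_C\miid x_B,x_T)=p(x_A\mid x_C\miid x_T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Chen and Mooij \cite{CM26}]\label{thm:CM}
For disjoint $A,B\subseteq V$ with $A\neq\emptyset$, the following are equivalent:
\begin{enumerate}
\item $(A,B)$ is not $\infty$-identifiable in $\Pf$;
\item $\mathrm{sIDP}(\Pf;A,B)$ fails;
\item for some $\Af\in[\Pf]_{n^2}$, the graph $\Af_V$ contains a hedge for $(A,B)$.
\end{enumerate}
\end{theorem}

The equivalence of (1) and (2) is Main results IV and V of \cite{CM26}, and (3) is the witness constructed in the proof of V. A hedge \cite{SP08} is a pair of subgraphs that certifies non-identifiability and can be checked in polynomial time. We use Theorem~\ref{thm:CM} only to phrase results in terms of sIDP and to prove membership in coNP.

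We also use three standard facts.
\begin{enumerate}[label=(\roman*)]
\item Latent projection over a node preserves the separations among the other nodes. Substituting the mechanism of that node into its children gives a model on the projection with the same kernels on the other nodes \cite{RERS23}.
\item Markov equivalence of sADMGs can be tested in polynomial time, by comparing their maximal ancestral graphs \cite{RS02,ARS09}.
\item A graph is chordal iff it can be emptied by repeatedly deleting simplicial nodes. In that case any prescribed node can be deleted last \cite{Dirac61}.
\end{enumerate}

An open walk starting in $I_D$ is always taken to meet $I_D$ only at its start. We write $z\sto v$ for an edge with an arrowhead at $v$.

\section{Auxiliary results}\label{app:aux}

\subsection{Members of an undirected class}

In this subsection $\Hf$ is an arbitrary undirected graph, and $U$ denotes its node set.

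\begin{lemma}\label{lem:und}
Let $\Gamma$ be an sADMG on $U$.
\begin{enumerate}
\item If $\aug(\Gamma)\subseteq\Hf$, then every separation of $\Hf$ holds in $\Gamma$.
\item If $\Gamma\in[\Hf]$, then $\aug(\Gamma)=\Hf$. The converse holds if $U\subseteq\anc(\Sc)$.
\item If $\Gamma$ has a member of $[\Hf]$ as a subgraph and $\aug(\Gamma)\subseteq\Hf$, then $\Gamma\in[\Hf]$.
\item Let $\Gamma\in[\Hf]$ and let $L\supseteq\Sc$ be ancestral. If distinct $u,u'\in L\cap U$ are joined by a path of $\Hf$ with no interior node in $L$, then they are adjacent in $\aug(\Gamma_L)$.
\item If $\Gamma\in[\Hf]$ and $\Hf$ has no simplicial node, then $U\subseteq\anc(\Sc)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:aug}, since $\aug(\Gamma_L)\subseteq\aug(\Gamma)$. For (2), two nodes are non-adjacent in $\aug(\Gamma)$ iff they are separated given all the others. For the converse, the set $L$ of Theorem~\ref{thm:aug} is always the whole graph. Part (3) follows from (1), because open walks persist in a supergraph.

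If (4) failed, then $u\perp u'\mid (L\cap U)\sm\{u,u'\}$ would hold in $\Gamma$ but not in $\Hf$. For (5), a node outside $\anc(\Sc)$ has a childless observed descendant. That descendant lies in just one scope, so it is simplicial by (2).
\end{proof}

Let $\Af$ be an sADMG on a disjoint union $U\cup W$ in which $U\cup\Sc$ is ancestral. For a set $R\subseteq W$ that is ancestral in $\Af_W$, put $\aug_R(\Af)=\aug(\Af_{U\cup\Sc\cup R})$. We consider the following property of $\Af$, required for all disjoint $A,B,C$:
\begin{equation}\label{eq:star}
A\perp B\mid C\iff C\text{ separates $A$ from $B$ in }\aug_R(\Af),\quad R=\anc(A\cup B\cup C)\cap W.
\end{equation}
The implication from right to left always holds, by Theorem~\ref{thm:aug}.

\begin{lemma}\label{lem:stack}
If $\Gamma=\Af_{U\cup\Sc}$ belongs to $[\Hf]$ and no bidirected edge joins $U\cup\Sc$ to $W$, then $\Af$ satisfies \eqref{eq:star}.
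\end{lemma}

\begin{proof}
Let $L=\anc(A\cup B\cup C\cup\Sc)$. The districts of $\Af_R$ have scopes contained in $L$. Let $\mathfrak F$ be the union of the cliques on these scopes. Then
\[
\aug(\Af_L)=\aug(\Gamma_{L\sm W})\cup\mathfrak F,\qquad \aug_R(\Af)=\Hf\cup\mathfrak F .
\]
By Lemma~\ref{lem:und}(4), a path in the second graph between nodes of $L$ becomes a path in the first when its nodes outside $L$ are dropped. So separation in the first graph implies separation in the second.
\end{proof}

\begin{lemma}[Simplicial nodes]\label{lem:simp}
Let $v$ be simplicial in $\Hf$. Latent projection over $v$ maps $[\Hf]_k$ into $[\Hf-v]_k$. Appending $v$ as an unconfounded sink with parents $N(v)$ maps $[\Hf-v]_k$ into $[\Hf]_k$.
\end{lemma}

\begin{proof}
A path through $v$ can bypass it. Hence $\Hf$ and $\Hf-v$ agree on separations that do not involve $v$, which gives the first claim. For the second, apply Lemma~\ref{lem:stack} to $\Hf-v$ with $W=\{v\}$. The graph $\aug_R$ is $\Hf$ if $v\in A\cup B\cup C$, and is $\Hf-v$ otherwise.
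\end{proof}

Given a model on a member of $[\Hf]_k$, we may therefore marginalize $v$ and append it again as a sink drawn from $p(x_v\mid x_{N(v)})$. We call the result the \textbf{sink version} of the model. It lies on a member of $[\Hf]_k$. It has the same selected law, because $N(v)$ separates $v$ from the remaining nodes.

\begin{lemma}[Making a node a root]\label{lem:root}
Let $b\in U$.
\begin{enumerate}
\item Given $\Gamma\in[\Hf]_k$, add a selection node $s$, replace every edge $z\sto b$ by $z\sto s$, and add $b\to s$. The resulting graph $\Gamma^b$ belongs to $[\Hf]_{k+1}$.
\item We have $\kappa(\Hf)=0$ iff $\Hf$ is chordal. In that case $[\Hf]_0$ contains a DAG with skeleton $\Hf$ in which $b$ has no parents and every parent set is a clique.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The node $s$ replaces $b$ in its district. The scopes are unchanged, apart from the additional scope $\{b\}$. By Lemma~\ref{lem:und}(1), the separations of $\Hf$ hold in $\Gamma^b$. Conversely, take an open walk in $\Gamma$. Replace each collider occurrence of $b$ by $s$. At any other occurrence of $b$, replace an edge $z\sto b$ by $z\sto s\leftarrow b$. This gives an open walk in $\Gamma^b$.

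(2) If $\kappa(\Hf)=0$ and $U\neq\emptyset$, Lemma~\ref{lem:und}(5) gives a simplicial node. By Lemma~\ref{lem:simp} and induction, $\Hf$ is chordal. Conversely, empty a chordal graph with $b$ deleted last, and append its nodes as sinks in the reverse order.
\end{proof}

\subsection{Witnesses for non-identifiability}

A \textbf{sign} is a variable with values $\pm1$. A \textbf{noisy copy} of a sign $Y$ equals $Y$ with probability $3/4$, and $-Y$ otherwise. In the models below, observed nodes that are not mentioned are independent uniform signs. Selection nodes that are not mentioned equal $1$.

The first lemma is the classical bow construction \cite{Pearl95}.

\begin{lemma}[Bows]\label{lem:bow}
Suppose that a member of $[\Pf]_k$ contains $b\to w$ and $b\bi w$ with $b\in B$, and a directed path, possibly trivial, from $w$ to some $a\in A$ that avoids $B$. Then $(A,B)$ is not $k$-identifiable.
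\end{lemma}

\begin{proof}
Let each node after $w$ on the path be a noisy copy of its predecessor. In the first model, $X_b$ is a uniform sign and $X_w$ is a noisy copy of it. In the second, $(X_b,X_w)$ has the same law but is read off a shared exogenous variable. The selected laws agree. The mean of $X_a$ under $\mathsf{do}(x_B)$ is a nonzero multiple of $x_b$ in the first model and zero in the second.
\end{proof}

Part (2) of the next lemma is a form of the obstruction found by Abouei, Mokhtarian and Kiyavash for DAGs \cite{Abouei24a}. We prove it for discrete models on mixed graphs.

\begin{lemma}[Walks]\label{lem:walk}
Let $\Af\in[\Pf]_k$. Let $\pi$ be a walk from $b\in B$ to $a\in A$ that is open given $\emptyset$ and meets $B$ only at its start.
\begin{enumerate}
\item If $\pi$ starts with a tail at $b$, then $p(x_A\miid x_B)$ depends on $x_b$ in some model on $\Af$.
\item If $\pi$ starts with an arrowhead at $b$ and $b\in\anc(\Sc)$, then $(A,B)$ is not $k$-identifiable.
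\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 0: a model along the walk.} Replace each occurrence of a bidirected edge on $\pi$ by a fork at a fresh exogenous variable. Attach a sign to every occurrence of a node other than a selection node. Call these signs $Y_0,\dots,Y_\ell$, in order from $b$ to $a$.

None of these occurrences is a collider, so each has at most one incoming edge on the walk. If it has none, its sign is uniform. Otherwise its sign is a noisy copy of the sign at the tail of that edge. An occurrence of a selection node is a collider between two signs $Y_i,Y_{i+1}$. There we perform a test that succeeds with probability $\frac12(1+\frac12Y_iY_{i+1})$.

For an observed node $v$ on $\pi$, let $X_v$ be the vector of its signs. Let $X_s=1$ iff all tests at $s$ succeed. This is a model on $\Af$. Given selection, the signs have law proportional to
\begin{equation}\label{eq:chain}
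\prod_{i=0}^{\ell-1}\bigl(1+\tfrac12y_iy_{i+1}\bigr).
\end{equation}
So they form a chain of noisy copies.

\textbf{Step 1: show (1).} Here $Y_0$ has no incoming edge, and intervening on $B$ just fixes $y_0$ in \eqref{eq:chain}. The mean of $Y_\ell$ is then $2^{-\ell}y_0$.

\textbf{Step 2: show (2).} Let $j\ge1$ be the first index whose sign has no incoming edge. The walk thus begins $Y_0\leftarrow\dots\leftarrow Y_j$. Choose a directed path from $b$ to a selection node $s$. Put $Z_0=Y_0$, and add successive noisy copies $Z_1,\dots,Z_q$ as new coordinates of its interior nodes. Add a test at $s$ that succeeds with probability $\frac12(1+\frac12Z_q)$. Call this model $\Mc_1$.

Conditionally on the success of the new test alone, $(Y_j,\dots,Y_0,Z_1,\dots,Z_q)$ is still a Markov chain with positive transition probabilities. Define $\Mc_2$ by generating these signs from that chain and dropping the new test. All other mechanisms are unchanged, so the selected laws agree. Before selection, the mean $\mu$ of $Y_j$ is $0$ in $\Mc_1$ and $2^{-j-q-1}$ in $\Mc_2$.

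Under $\mathsf{do}(x_B)$ the sign $Y_0$ is constant. The new test is then independent of $Y_1,\dots,Y_\ell$ and of the other tests. In both models, the selected interventional law of $(Y_j,\dots,Y_\ell)$ is therefore proportional to
\[
(1+\mu y_j)\prod_{i=j}^{\ell-1}\bigl(1+\tfrac12y_iy_{i+1}\bigr).
\]
The mean of $Y_\ell$ is $2^{j-\ell}\mu$, which differs between the two models.
\end{proof}

\section[Proofs for Section 2]{Proofs for Section~\ref{sec:frame}}\label{app:frame}

From now on, $U$ and $W$ refer to the partition of $V$ into selectable and other nodes whenever a PAG is under discussion.

\subsection[Proof of the structure proposition]{Proof of Proposition~\ref{prop:U}}

\begin{proof}[Proof of Proposition~\ref{prop:U}]
Let $u$ be an ancestor of a selection node in the member $\Af_0$, and let $\Af$ be any member. We claim that $\Af^{+\{u\}}$ is a member. Since it contains $\Af$, it suffices to show that it retains each separation $A\perp B\mid C$ of the class.

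If $u\notin A\cup B\cup C$, apply Theorem~\ref{thm:aug} to $\Af_0$. The node $u$ already lies in the relevant ancestral set, and $C$ separates it from at least one of $A$ and $B$ in the augmented graph. So we can add $u$ to the other set and obtain a stronger separation of the class. We may thus assume that $u\in A\cup B\cup C$. For such a triple, Theorem~\ref{thm:aug} uses the same augmented graph for $\Af$ and for $\Af^{+\{u\}}$. This proves the claim.

Iterating gives $\Af^{+U}\in[\Pf]$. A parent of a node of $U\cup\Sc$ is an ancestor of a selection node in $\Af^{+U}$, so it lies in $U$. Hence $U\cup\Sc$ is ancestral. Applying Theorem~\ref{thm:aug} to $\Af^{+U}$ shows that
\begin{equation}\label{eq:allstar}
\text{every member of $[\Pf]$ satisfies \eqref{eq:star}.}
\end{equation}
In particular, the separations among subsets of $U$ are those of $\aug(\Af_{U\cup\Sc})$. This graph is therefore determined by the class, and $\Af_{U\cup\Sc}\in[\Hf_\Pf]$.

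It follows that $\kappa(\Hf_\Pf)\le\kappa(\Pf)$. The reverse inequality follows from Lemma~\ref{lem:glue} below, whose proof uses only what has been shown so far. The last claim is Lemma~\ref{lem:root}(2).
\end{proof}

We now show how to replace the selectable part of a member. Let $\Af\in[\Pf]$ and $\Gamma\in[\Hf_\Pf]$. For a district $\Delta$ of $\Af_{U\cup\Sc}$, let $W_\Delta$ be the set of nodes of $W$ with a bidirected edge to $\Delta$. Define an sADMG $\Gamma*\Af$ on $V$, whose selection nodes are those of $\Gamma$, with the following edges:
\begin{enumerate}[label=(\roman*)]
\item the edges of $\Gamma$;
\item the directed edges of $\Af$ into $W$, and its bidirected edges within $W$;
\item for each $\Delta$, all directed edges from $K_\Delta$ to $W_\Delta$ and all bidirected edges within $W_\Delta$.
\end{enumerate}
The districts obtained within $W$ correspond to the s-components of \cite{Abouei24b}.

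\begin{lemma}[Gluing]\label{lem:glue}
We have $\Gamma*\Af\in[\Pf]$.
\end{lemma}

\begin{proof}
The graphs $\Af$ and $\Gamma*\Af$ satisfy \eqref{eq:star}, by \eqref{eq:allstar} and Lemma~\ref{lem:stack} respectively. They have the same directed edges within $W$. So it suffices to compare their graphs $\aug_R$, both of which contain $\Hf_\Pf$.

A district of $\Af_{U\cup\Sc\cup R}$ that meets $R$ consists of a district $E$ of $(\Gamma*\Af)_R$ together with all $\Delta$ such that $W_\Delta\cap E\ne\emptyset$. Its scope is the union of $E\cup\pa_\Af(E)$ and the corresponding sets $K_\Delta$. This is the scope of $E$ in $\Gamma*\Af$. All remaining scopes, in either graph, are cliques of $\Hf_\Pf$.
\end{proof}

\begin{lemma}[Adding edges]\label{lem:add}
Let $\Af\in[\Pf]$.
\begin{enumerate}
\item Let $\Af'$ be an sADMG on $V$ that has some member of $[\Pf]$ as a subgraph. Suppose that $U\cup\Sc_{\Af'}$ is ancestral, that $\Af'$ and $\Af$ have the same directed edges within $W$, and that $\aug_R(\Af')\subseteq\aug_R(\Af)$ for all $R$. Then $\Af'\in[\Pf]$.
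\item Let $b\in U$ and $w\in W$. Suppose that either (a) $b\in\Delta$ and $w\in W_\Delta$ for some $\Delta$, or (b) $b\to w$ is present and no edge has an arrowhead at $b$. Then adding $b\to w$ and $b\bi w$ to $\Af$ gives a member.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the graph $\Af'$ has no separations beyond those of the class. It has all of these, by \eqref{eq:allstar} and the right-to-left implication in \eqref{eq:star}.

For (2), we check that no graph $\aug_R$ changes. This is clear if $w\notin R$, so let $w\in R$. In case (a), $b$ and $w$ already share a district. In case (b), the district $\{b\}$ has scope $\{b\}$, and it merges with a district whose scope contains $b$.
\end{proof}

\subsection[Proof of the lemma on squares and roofs]{Proof of Lemma~\ref{lem:pin}}

Fix a topological order of $\Gamma$ with the selection nodes last. The \textbf{top} of a district is its last node. No node of the scope comes after the top, and an observed top belongs to the scope. By Lemma~\ref{lem:und}(2), the scopes are cliques that cover the edges of $\Hf$.

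\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Let $v$ be the last node of a chordless four-cycle. Its two neighbors on the cycle are non-adjacent, so its two cycle edges lie in the scopes of different districts. At most one of these has top $v$. The other has a later top, which is not on the cycle. This top is a selection node or forms a triangle with the edge in question. Parts (1) and (2) follow.

In (3), the $k$ districts given by (1) are distinct, so they account for all selection nodes. The edge $ww'$ of a house lies in a triangle and hence in no square. The district given by (2) therefore contains $r$.

In (4), a scope that contains $a$ is a subset of $\{a,b\}$. By assumption its district contains neither $b$ nor a selection node, so this district is $\{a\}$. Thus $a$ has no children and no bidirected edges. The edge $ab$ must lie in some scope, so $\pa(a)=\{b\}$. Rule~2 gives the formula.
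\end{proof}

\section[Proofs for Section 3]{Proofs for Section~\ref{sec:id}}\label{app:id}

\subsection[Proof of the rules for undirected graphs]{Proof of Proposition~\ref{prop:rules}}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
\textbf{Step 1: sufficiency.} Case U0 is Rule~2. In the other cases, Lemma~\ref{lem:simp} shows that marginalizing $v$ gives a model on a member of $[\Hf-v]_k$. So a pair that is $k$-identifiable in $\Hf-v$ is also $k$-identifiable in $\Hf$. This settles U1, and together with Rule~3 it settles U2. In U3, Rules~2 and~1 give
\[
p(x_v\mid x_{U\sm(B\cup\{v\})}\miid x_B)=p(x_v\mid x_{U\sm\{v\}})=p(x_v\mid x_{N(v)}),
\]
and the stated formula follows.

\textbf{Step 2: necessity of the conditions on $\Hf-v$.} Take two models that witness non-identifiability in $\Hf-v$, and append $v$ as a sink to both. In U1 and U2, let $X_v$ be an independent sign. In U3, let $X_v$ equal the vector $X_{N(v)}$ with probability $1/2$, and otherwise be uniform on the same state space. This channel is positive and invertible. Hence the interventional law of $X_A$ determines that of $X_{\tilde A}$. In each case we obtain witnesses for $(A,B)$ in $\Hf$.

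It remains to show that $(A,B)$ is not $k$-identifiable if the relevant statement fails in some $\Gamma\in[\Hf]_k$.

\textbf{Step 3: the statement in U0.} Take a walk from $I_B$ to $A$ that is open given $B$. Its last visit to $B$, say at $b$, is a collider. The rest of the walk starts with an arrowhead at $b$ and is open given $\emptyset$. By Lemma~\ref{lem:und}(5) we have $b\in\anc(\Sc)$, so Lemma~\ref{lem:walk}(2) applies.

\textbf{Step 4: the statement in U2.} Take a walk from $I_v$ to $A$ that avoids $B\sm\{v\}$ and is open given $\emptyset$. It begins $I_v\to v\to\cdots$. Let $\pi$ be the part that starts at the last visit to $v$.

Suppose that $\pi$ starts with a tail. Lemma~\ref{lem:walk}(1) gives a model in which $p(x_A\miid x_B)$ depends on $x_v$. In its sink version this kernel does not depend on $x_v$, and the selected law is the same.

Suppose that $\pi$ starts with an arrowhead. Then the walk has returned to $v$. By acyclicity it met a collider before returning. The first collider is a selection node and a descendant of $v$. So Lemma~\ref{lem:walk}(2) applies.

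\textbf{Step 5: the statement in U3.} Take an open walk from some $I_b$, with $b\in B$, and stop it at its first visit to $v$. All its interior nodes are colliders. Hence $v$ lies in the scope of the district of $b$, and $b\in N(v)$.

Add the edge $b\bi v$. The scopes of the districts of $b$ and of $v$ both contain $v$, so their union lies in the clique $N(v)\cup\{v\}$. By Lemma~\ref{lem:und}(3), the new graph is in $[\Hf]_k$. Let $X_b$ and $X_v$ be noisy copies of one uniform exogenous sign. Under $\mathsf{do}(x_B)$, the mean of $X_v$ is $0$ in this model and $x_b/4$ in its sink version.

\textbf{Step 6: single outcomes.} We use induction on $|U|$. The statements in U0 and U2 hold for $A$ iff they hold for each of its elements. This handles U0--U2. In U3, the induction hypothesis splits the condition for $\tilde A$ into one condition for each of its elements. Those for $N(v)\sm B$, together with the statement, form the U3 condition for $(\{v\},B)$. Those for $a\in A\sm\{v\}$ are the U1 conditions for $(\{a\},B)$.
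\end{proof}

\subsection[Proof of Main result I]{Proof of Theorem~\ref{thm:criterion}}

The first lemma conditions a model on an ancestral set, in the spirit of the conditioning operation of \cite{CZM25}.

\begin{lemma}[Freezing the selectable part]\label{lem:freeze}
Consider a model on $\Af\in[\Pf]$, let $\Gamma\in[\Hf_\Pf]$, and fix $x_U$. There is a model on $(\Gamma*\Af)_W$, without selection, whose law under $\mathsf{do}(x_T)$ is $p(x_{W\sm T}\mid x_U\miid x_T)$ for every $T\subseteq W$. Moreover, $p(x_{A_W}\mid x_U\miid x_{B_W})$ depends on $x_U$ only through $x_F$.
\end{lemma}

\begin{proof}
For each district $\Delta$ of $\Af_{U\cup\Sc}$, let $\varepsilon_\Delta$ be the block of exogenous variables used by its nodes. These blocks are disjoint. The event $\{X_U=x_U,X_\Sc=\mathbf 1\}$ is not affected by interventions in $W$. It is an intersection of events, one for each $\Delta$, stating that the mechanisms in $\Delta$ return the prescribed values when their parents take the prescribed values. The event for $\Delta$ involves only $\varepsilon_\Delta$ and $x_{K_\Delta}$.

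After conditioning, the blocks thus remain independent of each other and of the other exogenous variables. The law of $\varepsilon_\Delta$ depends only on $x_{K_\Delta}$. Within $W$, only nodes of $W_\Delta$ use $\varepsilon_\Delta$. Treat each block as one exogenous variable, and substitute $x_U$ into the mechanisms of $W$. This is the required model.

In this model, the law of $X_{A_W}$ under $\mathsf{do}(x_{B_W})$ involves only the ancestors of $A_W$ in $\Af_{W\sm B}$. It depends on $x_u$ only if $u$ is a parent of such an ancestor in $\Gamma*\Af$. Since $\Gamma*\Af$ is a member, every such $u$ lies in $F$.
\end{proof}

\begin{lemma}\label{lem:C2}
Suppose that the statement in \textup{(C2)} fails in $\Af\in[\Pf]$. Then there are a district $\Delta$ of $\Af_{U\cup\Sc}$, nodes $b\in B\cap\Delta$ and $w\in W_\Delta$, and a directed path from $w$ to $A_W$ within $W\sm B$.
\end{lemma}

\begin{proof}
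Take an open walk from some $I_b$ to $A_W$. It avoids $B_W$, its nodes in $U\cup\Sc$ are colliders, and its nodes in $W$ are not. No node of $W$ has a child in $U\cup\Sc$. So the walk follows bidirected edges from $b$ up to its first node $w\in W$. From there it must follow directed edges within $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\textbf{Step 1: sufficiency.} Since $U\cup\Sc$ is ancestral, we have $p(x_{U\sm B}\miid x_B)=p(x_{U\sm B}\miid x_{B_U})$. By (C2), Rule~2 and Lemma~\ref{lem:freeze},
\[
p(x_{A_W}\mid x_{U\sm B}\miid x_B)=p(x_{A_W}\mid x_U\miid x_{B_W})=p(x_{A_W}\mid x_F\miid x_{B_W}).
\]
Multiplying and summing gives \eqref{eq:formula}. The selected law determines the first factor by (C1). It determines the second by (C3), because $\Af_{U\cup\Sc}\in[\Hf_\Pf]_k$.

\textbf{Step 2: necessity of (C1).} Suppose that models on $\Af_1,\Af_2\in[\Pf]$ witness its failure. Intervening on $B_W$ does not change the selected law of $X_U$. So for some $x_U$ the two kernels $p(x_{A_W}\mid x_U\miid x_{B_W})$ differ.

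Choose $\Gamma\in[\Hf_\Pf]_k$. On $\Gamma*\Af_i\in[\Pf]_k$, use the model of Lemma~\ref{lem:freeze} for $W$, independent uniform signs for $U$, and $X_\Sc\equiv\mathbf 1$. The two models have the same selected law and different kernels $p(x_{A_W}\miid x_B)$.

\textbf{Step 3: necessity of (C2).} Suppose that its statement fails in a member of $[\Pf]_k$. Take $b$ and $w$ from Lemma~\ref{lem:C2}. Add $b\to w$ and $b\bi w$ by Lemma~\ref{lem:add}(2a), and apply Lemma~\ref{lem:bow}.

\textbf{Step 4: necessity of (C3).} If (C3) fails, then by Proposition~\ref{prop:rules} it fails for a single outcome $u\in A^*$. Take witnesses on $\Gamma_1,\Gamma_2\in[\Hf_\Pf]_k$. For some $x_{B_U}$ and some sign-valued function $g$, they give different interventional means to $g(X_u)$.

If $u\in A$, extend them to $\Gamma_i*\Af$, for any member $\Af$, by independent signs on $W$. Otherwise $u\in F$. Choose a member $\Af$ with a directed path from $u$ to $A_W$ as in the definition of $F$. This path is present in both graphs $\Gamma_i*\Af$. Pass noisy copies of $g(X_u)$ along it, and put independent signs on the rest of $W$. In both cases the selected laws agree and the kernels $p(x_A\miid x_B)$ differ.
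\end{proof}

\subsection[Proof of Main result II]{Proof of Theorem~\ref{thm:threshold}}

\begin{lemma}\label{lem:comp}
Suppose that $k>\kappa(\Hf)$ or $\kappa(\Hf)=0$. Then $(A,B)$ is $k$-identifiable in $\Hf$ iff no connected component of $\Hf$ meets both $A$ and $B$.
\end{lemma}

\begin{proof}
Two successive observed nodes on a walk in a member share a scope, so they are equal or adjacent in $\Hf$. If no component meets both sets, Rule~3 therefore gives $p(x_A\miid x_B)=p(x_A)$. Now suppose that some component meets both.

\textbf{Case 1: $k>\kappa(\Hf)$.} Take $\Gamma\in[\Hf]_{\kappa(\Hf)}$. It has a walk from $B$ to $A$ that is open given $\emptyset$. We may assume that the walk meets $B$ only at its start $b$. If it starts with an arrowhead, apply Lemma~\ref{lem:walk}(2) in $\Gamma^{+\{b\}}$, which is a member by Lemma~\ref{lem:und}(3).

Otherwise it starts with an edge $b\to z$. The walk is also present in $\Gamma^b$, where $b$ has no arrowheads and has a selection node as a child. Adding $b\bi z$ to $\Gamma^b$ leaves the augmented graph unchanged, so it gives a member of $[\Hf]_k$. Use this edge as the first edge of the walk and apply Lemma~\ref{lem:walk}(2).

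\textbf{Case 2: $\kappa(\Hf)=0$.} Take a shortest path from $B$ to $A$ in $\Hf$, and let $b$ be its start. Consider the DAG of Lemma~\ref{lem:root}(2). The path is chordless and parent sets are cliques, so it has no collider. Since $b$ has no parents, it is directed away from $b$. Adding a bidirected edge parallel to its first edge leaves the augmented graph unchanged. Lemmas~\ref{lem:und}(3) and~\ref{lem:bow} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(1) An $\infty$-identifiable pair is $k$-identifiable by definition. Conversely, let $(A,B)$ be $k$-identifiable. We verify the conditions of Theorem~\ref{thm:criterion} for $\infty$. Condition (C1) does not involve $k$. Condition (C3) passes from $k$ to $\infty$ by Lemma~\ref{lem:comp}.

Suppose that the statement in (C2) fails in some $\Af\in[\Pf]$, and take $b$ and $w$ from Lemma~\ref{lem:C2}. By Lemma~\ref{lem:root}, some $\Gamma\in[\Hf_\Pf]_k$ has no arrowhead at $b$. The member $\Gamma*\Af\in[\Pf]_k$ has no arrowhead at $b$ either. It contains $b\to w$ and the directed path from $w$ to $A_W$. Lemmas~\ref{lem:add}(2b) and~\ref{lem:bow} now contradict $k$-identifiability.

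(2) Add $k-1$ four-cycles to the graph of Example~\ref{ex:main}, as separate components. Each is generated by a directed path on four nodes whose ends share a selection child. So $\kappa\le k$, and Lemma~\ref{lem:pin}(1) gives $\kappa=k$. The pair $(\{a\},\{b\})$ is $k$-identifiable by Lemma~\ref{lem:pin}(3) and~(4). It is not $(k+1)$-identifiable by Lemma~\ref{lem:comp}.
\end{proof}

\section[Proofs for Section 4]{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Both lower bounds use two operations on DAGs. To \textbf{put a house under} a node $r$, add four new nodes with the edges
\[
w_1\to w_2\to w_3\to w_4\to r\leftarrow w_1.
\]
To \textbf{collect} nodes $h_1,\dots,h_m$, add new nodes with the edges $c_0\to c_1\to\dots\to c_m$ and $h_i\to c_i$, together with
\[
c_m\to d_1\to d_2\to d_3\to s\leftarrow c_m,
\]
where $s$ is a selection node. This makes every $h_i$ an ancestor of $s$. It adds the triangles $\{c_{i-1},h_i,c_i\}$ and one square to the augmented graph.

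\subsection[Proof of Main result III]{Proof of Theorem~\ref{thm:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Step 1: membership in coNP.} Let $\Af$ be the input. By Proposition~\ref{prop:U}, a node $u$ is selectable iff $\Af^{+\{u\}}$ is Markov equivalent to $\Af$. So $U$ and $\Hf_\Pf$ can be computed in polynomial time. We give a short certificate for the failure of each condition of Theorem~\ref{thm:criterion}.

For (C1), use Theorem~\ref{thm:CM}(3). For (C2), give a member of $[\Pf]_k$ that violates the statement. For (C3), give a node $u\in A^*$ for which $(\{u\},B_U)$ is not $k$-identifiable. If $u\notin A$, include a member showing that $u\in F$; by Lemma~\ref{lem:glue} it can be chosen in $[\Pf]_k$. Applying U0--U3 to $(\{u\},B_U)$ produces at most $n+1$ statements, each about an induced subgraph $\Hf'$ of $\Hf_\Pf$. Give a member of $[\Hf']_k$ that violates one of them. Class membership and separation can be checked in polynomial time.

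\textbf{Step 2: a normal form for formulas.} Start with a 3-CNF formula in which no clause repeats a variable. Add one new variable $t$, unnegated, to every clause, and add the clause $C_0=(\neg t)$. As in \cite{Tovey84}, replace each occurrence of a variable by its own copy. Tie the copies of each variable together by a cycle of clauses $(\neg z_i\vee z_{i+1})$, using extra copies to make its length at least three.

The resulting formula $\varphi=C_0\wedge\dots\wedge C_q$ is satisfiable iff the original one is. It has the following properties:
\begin{enumerate}[label=(\roman*)]
\item each clause has at most four literals, and each variable occurs at most three times;
\item two clauses share at most one variable;
\item the all-true assignment satisfies every clause except $C_0$.
\end{enumerate}
Call an assignment \emph{admissible} if it satisfies $C_1,\dots,C_q$.

\textbf{Step 3: the graph.} For each clause $C_j$, create a pair of nodes $e_j=\{r_j,r_j'\}$. Create a node $z$ for each variable $z$, and two further nodes $a,b$. For a literal $\lambda$ of the variable $z$, put
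\[
Q_\lambda=\{z\}\cup\bigcup_{j:\,\lambda\in C_j}e_j,
\qquad\text{and put}\qquad Q_b=\{b\}\cup e_0 .
\]
Let $f_1,\dots,f_m$ list the two-element subsets of these sets, other than the pairs $e_j$. For an admissible assignment $\alpha$, define a DAG $\Gamma_\alpha$ as follows.
\begin{enumerate}[label=(\alph*)]
\item Put a house under every $r_j$ and every $r_j'$.
\item Give $z$ the parents $Q_\lambda\sm\{z\}$, where $\lambda$ is the literal of $z$ that $\alpha$ makes true.
\item Give $b$ the parents $e_0$ if $\alpha$ violates $C_0$, and no parents otherwise. Add $b\to a$.
\item For each $i$, add a node $h_i$ with parents $f_i$. Collect $h_1,\dots,h_m$.
\item Add $k-1$ separate four-cycles, generated as in the proof of Theorem~\ref{thm:threshold}(2).
\end{enumerate}

Every $e_j$ lies in a scope created in (b) or (c), and every $f_i$ lies in a scope created in (d). The scopes that depend on $\alpha$ contain only pairs of these two kinds. Hence $\Hf=\aug(\Gamma_\alpha)$ does not depend on $\alpha$. Its degree is bounded by an absolute constant, by (i).

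Each of the nodes $r_j$, $r_j'$, $z$ and $b$ lies in some $f_i$. So every observed node other than $a$ is an ancestor of a selection node. Lemmas~\ref{lem:und}(2) and~\ref{lem:simp} give $\Gamma_\alpha\in[\Hf]_k$. The reduction outputs $\Gamma_\alpha$ for the all-true assignment, with $A=\{a\}$ and $B=\{b\}$.

\textbf{Step 4: satisfiable formulas.} If $\alpha$ satisfies $\varphi$, then $b$ has no parents in $\Gamma_\alpha$. Adding $b\bi a$ gives a member by Lemma~\ref{lem:und}(3). By Lemma~\ref{lem:bow}, the effect is not $k$-identifiable.

\textbf{Step 5: unsatisfiable formulas.} Let $\Gamma\in[\Hf]_k$. The graph $\Hf$ has $k$ disjoint squares, and all nodes $r_j,r_j'$ are roofs. For each $j$, choose a district of $\Gamma$ whose scope contains $e_j$, and let $\tau_j$ be its top.

By Lemma~\ref{lem:pin}(3), $\tau_j$ is neither a selection node nor a roof. So it is a common neighbor of $r_j$ and $r_j'$ that is not a roof. A node on the cycle of a house is adjacent to only one roof. No $h_i$ is adjacent to both $r_j$ and $r_j'$, since $f_i\ne e_j$. Therefore $\tau_j$ is a variable occurring in $C_j$, or else $j=0$ and $\tau_0=b$.

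Suppose that $\tau_j=\tau_{j'}=z$ with $j\ne j'$. Then $e_j\cup e_{j'}$ lies in one scope, so $r_j$ and $r_{j'}$ are adjacent. By construction, $C_j$ and $C_{j'}$ share a literal. By (ii), it is a literal of $z$. Thus $z$ has the same sign in all clauses for which it is the chosen top.

If $\tau_0\ne b$, these signs define a satisfying assignment. So when $\varphi$ is unsatisfiable, the scope of the district of $b$ contains $e_0$ in every member of $[\Hf]_k$. This scope cannot also contain $a$, whose only neighbor is $b$. Lemma~\ref{lem:pin}(3) and~(4) give $p(x_a\miid x_b)=p(x_a\mid x_b)$ throughout the class.
\end{proof}

\subsection[Proof of Main result IV]{Proof of Theorem~\ref{thm:atomic}}

\begin{proof}[Proof of Theorem~\ref{thm:atomic}]
\textbf{Step 1: the upper bound.} Suppose that a statement fails in $\Af\in[\Pf]$. Merging two selection nodes joined by a bidirected edge changes no statement. So we may assume that no two selection nodes of $\Af$ are adjacent.

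Let $\pi$ be a shortest open walk that witnesses the failure. It does not return to its start. It also never arrives at a node twice with the same edge mark, since the part in between could be cut out. It therefore visits each observed node at most twice, and contains at most $2n$ selection nodes.

Start from a member of $[\Hf_\Pf]_{\kappa(\Pf)}$ and apply Lemma~\ref{lem:root}(1) to each node of $U$ in turn. This gives $\Gamma\in[\Hf_\Pf]_{\kappa(\Pf)+n}$ with no arrowhead at any observed node. Delete from $\Af$ the selection nodes that are not on $\pi$, and let $\Af'$ be the union of the result with $\Gamma*\Af$. The selection nodes of the two graphs are kept distinct. Then $\Af'$ is acyclic, has at most $\kappa(\Pf)+3n$ selection nodes, and violates the statement along $\pi$.

It remains to check membership. The selection nodes of $\Gamma$ have bidirected edges only among themselves, so their scopes are cliques of $\Hf_\Pf$. Every other district of $\Af'_{U\cup\Sc_{\Af'}\cup R}$ lies inside a district of $\Af_{U\cup\Sc_\Af\cup R}$. Its scope lies inside the scope of that district, because the edges (iii) in the definition of $\Gamma*\Af$ stay within these districts and scopes. Thus $\aug_R(\Af')\subseteq\aug_R(\Af)$ for all $R$. Lemma~\ref{lem:add}(1) gives $\Af'\in[\Pf]$.

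\textbf{Step 2: the example.} Take nodes $r_0,\dots,r_m$ and put a house under each. For $1\le i\le m$, add a node $t_i$ with parents $r_{i-1},r_i$. Collect $T=\{t_1,\dots,t_m\}$. The resulting DAG has
\[
5(m+1)+m+(m+1)+3=7m+9
\]
observed nodes, all of which are ancestors of its one selection node. Let $\Hf$ be its augmented graph. Lemmas~\ref{lem:und}(2) and~\ref{lem:pin}(1) give $\kappa(\Hf)=1$. Consider the statement
\begin{equation}\label{eq:stmt}
r_0\perp r_m\miid T .
\end{equation}
For each $i$, add a selection node with parents $r_{i-1},r_i$. By Lemma~\ref{lem:und}(3) this gives a member of $[\Hf]_{m+1}$, and \eqref{eq:stmt} fails in it.

\textbf{Step 3: counting districts.} Suppose that \eqref{eq:stmt} fails in $\Gamma\in[\Hf]$, along a walk that avoids $T$. Successive observed nodes on this walk are equal or adjacent in $\Hf-T$. Each edge $r_{i-1}r_i$ is a bridge of $\Hf-T$ that separates $r_0$ from $r_m$. So the walk passes from $r_{i-1}$ to $r_i$ either by one edge or through selection nodes only. In both cases, some district has $\{r_{i-1},r_i\}$ in its scope and contains one of these two nodes or a selection node.

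Lemma~\ref{lem:pin} supplies one district for each of the $m+1$ houses and one for the square. Each of these also contains a node $r_i$ or a selection node. Altogether we have $2m+2$ districts. They are distinct, because no clique of $\Hf$ contains two of the edges that their scopes are required to contain. Districts are disjoint, so
\[
2m+2\le (m+1)+|\Sc_\Gamma| .
\]
Hence $|\Sc_\Gamma|\ge m+1$, and \eqref{eq:stmt} is $m$-valid.
\end{proof}

\end{document}
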